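# Spurious Solutions and Lower Bounds for Third-Order Blind Identification without Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far third-order criteria for blind identification can be weakened. We consider $n$ real sources whose third-moment tensor is diagonal with nonzero diagonal, a nonsingular square mixture, and no whitening. For two sources, the conditions $E(y_i^2y_k)=0$, $i\ne k$, are known to force separation of the outputs $y_i$. We show that they do so for $n\le4$ and fail for every $n\ge7$. For large $n$, the number of nondegenerate real spurious solutions, up to scaling, lies between $2^{(1-o(1))n^2}$ and $2.42^{\,n^2}$. We also show that the least number of individual third-order cross moments whose vanishing forces separation is of order $n^3$. Asymptotically it is between $1/15$ and $4-2\sqrt3\approx0.536$ of all of them.

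**Key words and phrases:** Blind Identification, Signal Separation, Spurious Equilibria, Random Matrices.

## 1 Introduction

Blind identification seeks the sources and the channel of a linear mixture when only the mixture is observed. A common method is to adjust a linear network until selected cross moments or cumulants of its outputs vanish (see [1]-[5]). Third-order moments are attractive here, because they are unaffected by Gaussian noise and can be used when the sources are correlated.

In this paper we ask how few of these moments suffice, and what happens when too few are used.

The observations and the network outputs are

$$x=As+\nu,\qquad y=Px, \tag{1}$$

where $s\in\mathbf R^n$ is the source vector, $A$ is an unknown nonsingular matrix, and $\nu$ is noise. The network separates the sources if $C=PA$ is a scaled permutation matrix.

In [1], Chen and Chen give two third-order criteria. The first (their Theorems 1, 2 and 4) applies to every $n$ and uses all $n(n-1)+\binom n3$ cross moments. The second (their Theorems 3 and 5) is for $n=2$ and involves only $E(y_1^2y_2)$ and $E(y_1y_2^2)$. Their algorithm ALGO-A minimizes the sum of the squares of these two moments.

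It is tempting to use the second criterion for every $n$, since it supplies one equation for each adjustable weight. Earlier results also point this way. Comon [2] showed that pairwise independence of the outputs is enough in independent component analysis. Mesters and Zwiernik [3] studied zero restrictions on moment tensors of uncorrelated sources. Ribot, Seigal and Zwiernik [4, Theorem 4.1] proved that, after whitening, the conditions $E(y_i^2y_k)=0$ identify skewed uncorrelated sources for every $n$. Jiang [5] needs no whitening, but assumes that the whole third cumulant is diagonal.

However, the pairwise conditions and the absence of whitening cannot be combined. For large $n$, a polynomial fraction of all $n\times n$ sign patterns, taken up to row and column signs, belongs to spurious solutions (Theorem 1). Adding further individual third-order moments cures this only when a constant fraction of all of them is used (Theorem 2).

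Spurious equilibria of other separation rules were studied in [6] and [7]. Our equations resemble those for Auerbach bases of $\ell_3^n$ [8], which have $c|c|$ in place of $c^2$. For $n=3$ they describe Hesse normal forms of a real plane cubic, a classical subject [9]. The proofs use random matrix estimates [10]-[13], Kazarnovskii's root count [14] and de Caen's hypergraph bound [16]. Each is stated where it is needed.

## 2 Main Results

### 2.1 Model Assumptions

We use Model A of [1], with $A$ square and nonsingular.

**A1:** The sources are real and zero-mean. The moment $E(s_is_js_k)$ is $1$ if $i=j=k$ and $0$ otherwise.

**A2:** The noise is zero-mean, Gaussian and independent of the sources.

Nothing is assumed about either covariance matrix. The third moments of the outputs are

$$m_{ijk}=E(y_iy_jy_k)=\sum_{l=1}^n c_{il}c_{jl}c_{kl}.$$

Suppose that $C$ is nonsingular and $m_{iik}=0$ for all $i\neq k$. Then $m_{iii}\ne0$, since otherwise the entrywise square of row $i$ would be orthogonal to every row. So the rows can be scaled, in exactly one way, to make $m_{iii}=1$. With $\circ$ denoting the entrywise product, the pairwise criterion becomes

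$$(C\circ C)\,C^T=I,\qquad\text{that is,}\qquad C\circ C=C^{-T}. \tag{2}$$

We call a real solution of (2) a *root*. A root is *spurious* if it is not a permutation matrix. It is *regular* if the derivative of $C\mapsto C\circ C-C^{-T}$ is invertible there. Permutation matrices are regular roots, so the pairwise criterion is locally correct for every $n$.

### 2.2 Theoretical Results

Our first theorem counts the roots.

**Theorem 1** *There is an absolute constant $K$ such that, for all sufficiently large $n$, at least*

$$n^{-400}\,2^{(n-1)^2}$$

*regular roots have no zero entry and satisfy*

$$\frac{c_{ij}^2}{\sum_l c_{il}^2}\le\frac{K\log n}{n}\qquad\text{for all } i,j. \tag{3}$$

*For every $n$, the total number of regular roots is at most $2^n\kappa^{n^2}$, where $\kappa=4\pi/(3\sqrt3)=2.418\ldots$*

Condition (3) says that every output is a thorough mixture.

Next, let $\mathcal I$ be a set of cross moments, meaning moments $m_{ijk}$ whose indices are not all equal. Call $\mathcal I$ *sufficient* if every real nonsingular $C$, with all $m_{iii}=1$ and all moments in $\mathcal I$ equal to zero, is a permutation matrix. Let $M(n)$ be the least size of a sufficient set.

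**Theorem 2** *(a) For $n\ge7$,*

$$M(n)\ge n(n-1)+\frac{n(n-1)(n-6)}{90}.$$

*(b) Suppose that $\mathcal I$ contains $r$ moments with three distinct indices. Then some root makes every moment in $\mathcal I$ vanish, while all but at most $6+(90r)^{1/3}$ of its outputs are mixtures of seven sources.*

*(c) As $n\to\infty$, $M(n)\le(4-2\sqrt3+o(1))\binom n3$.*

Thus about 46% of the conditions in Theorem 1 of [1] can be deleted when $n$ is large, but asymptotically no more than $14/15$ of them can.

**Theorem 3** *For $n\le4$, every root is a permutation matrix. For every $n\ge7$, there is a spurious root.*

The cases $n=5,6$ are not decided here. The exact constants in Theorems 1 and 2 also remain open.

### 2.3 Algorithm Design

The direct $n$-channel version of ALGO-A keeps the diagonal of $P$ equal to $1$. It trains the other weights by gradient descent on

$$\mathcal E(P)=\sum_{i\ne k}\{E(y_i^2y_k)\}^2.$$

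At most $n!$ such matrices $P$ separate the sources.

**Theorem 4** *For all sufficiently large $n$ and every nonsingular $A$, there are at least $n^{-400}2^{(n-1)^2}/n!$ nonsingular weight matrices $P$ with unit diagonal such that $PA$ satisfies (3), $\mathcal E(P)=0$, and the Hessian of $\mathcal E$ is positive definite. Each is a locally exponentially stable equilibrium of gradient descent with a small enough constant step. Each persists as a nearby zero when the moments of $x$ are replaced by sufficiently accurate estimates.*

These points are global minima, so the value of $\mathcal E$ cannot reveal the failure. We make no claim about the size of their basins.

Theorem 2 concerns individual moments, and sums of moments can do better. Two generic contractions of the tensor are known to suffice [18]. The following variant needs one extra summing unit and no generic choice.

**Proposition 5** *Let $C$ be nonsingular and $z=y_1+\dots+y_n$. If $E\{y_iy_k(z-y_i)\}=0$ for all $n^2$ pairs $(i,k)$, then $C$ is a scaled permutation matrix.*

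## 3 Examples

Throughout, $J$ is the matrix of ones.

### 3.1 Example 1

Let $F$ be the $7\times7$ incidence matrix of the Fano plane. Each row has three ones, and two distinct rows have exactly one in common. For $B=F+aJ$ we have $B\circ B=(1+2a)F+a^2J$, and hence

$$(B\circ B)B^T=(2+4a)I+(7a^3+9a^2+5a+1)J.$$

The cubic equals $-1/8$ at $a=-1/2$ and $1$ at $a=0$. Choose a zero $a\in(-1/2,0)$. Then

$$C_7=(2+4a)^{-1/3}(F+aJ)$$

is a root. Its entries are approximately $0.81$ and $-0.52$, so every output contains all seven sources.

### 3.2 Example 2

The matrix with rows $9^{-1/3}(1,2)$ and $63^{-1/3}(4,-1)$ is nonsingular and has $m_{111}=m_{222}=1$ and $m_{112}=0$. Its direct sum with an identity matrix makes every cross moment vanish except $m_{122}$. By symmetry, a sufficient set must contain all $n(n-1)$ pairwise moments.

## 4 Proofs

Let $u_1,\dots,u_n$ be the rows of a root, and multiply vectors entrywise. Equation (2) says that $u_1^2,\dots,u_n^2$ is the basis dual to $u_1,\dots,u_n$. Therefore

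$$u_iu_j=\sum_{k\notin\{i,j\}}m_{ijk}\,u_k^2\qquad(i\neq j). \tag{4}$$

Also, (2) gives $(C\circ C)^TC=I$, so the transpose of a root is a root. A root whose rows have disjoint supports is a permutation matrix.

### 4.1 Proof of Theorem 3

For $n\ge7$, take $C_7\oplus I$.

The case $n=1$ is trivial, and for $n=2$ equation (4) gives $u_1u_2=0$. For $n=3$, put $m=m_{123}$. If $m=0$, the supports are disjoint. Otherwise each column $(a,b,c)$ satisfies $ab=mc^2$, $bc=ma^2$ and $ca=mb^2$. Hence $a^3=b^3=c^3$, so $C$ has rank one, which is impossible.

**Lemma 1** *In a root of any order, no row or column has exactly two or three nonzero entries. If a row or column has exactly one, that entry is $1$ and is alone in both its row and its column.*

*Proof.* By transposition it suffices to treat rows. The last assertion is immediate from (2).

Suppose that a row $u$ has support of size $k\in\{2,3\}$, and restrict all rows to this support. Every other restricted row $w$ satisfies

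$$\sum_l u_l^2w_l=0,\qquad \sum_l u_lw_l^2=0.$$

These equations define at most $k-1$ lines, because a nondegenerate quadratic form on $\mathbf R^3$ cannot vanish on a plane. Thus the restricted rows, including $u$, can be written as $\lambda_iv_{\alpha(i)}$ with only $k$ vectors $v_\alpha$.

Let $\gamma_\alpha$ be the sum of $\lambda_i^3$ over all $i$ with $\alpha(i)=\alpha$. Let $W$ be the $k\times k$ matrix with rows $\gamma_\alpha^{1/3}v_\alpha$. Restricting $(C\circ C)^TC=I$ to the chosen columns gives $(W\circ W)^TW=I$. By the cases already proved, $W$ is a permutation matrix. So each $v_\alpha$ has only one nonzero entry, contrary to the choice of $u$. ∎

Now let $n=4$. By Lemma 1 and the case $n=3$, we may assume that $C$ has no zero entry. Write $\tau_d=m_{abc}$ when $\{a,b,c,d\}=\{1,2,3,4\}$. For a column $z$, put $\mu_a=z_a^{-3}$. Then (4) gives

$$\tau_c/z_c^2+\tau_d/z_d^2=z_1z_2z_3z_4\,\mu_c\mu_d\qquad(c\ne d). \tag{5}$$

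Adding the equations for complementary pairs yields

$$\mu_1\mu_2+\mu_3\mu_4=\mu_1\mu_3+\mu_2\mu_4=\mu_1\mu_4+\mu_2\mu_3.$$

Hence $(\mu_1-\mu_4)(\mu_2-\mu_3)=0$ and $(\mu_1-\mu_2)(\mu_3-\mu_4)=0$. So three entries of $z$ have a common value $p$. Write the remaining entry as $z_d=2\rho p$. Then (5) gives $\tau_a=\rho$ for $a\ne d$, and $\tau_d=1-4\rho^3$.

The position $d$ therefore determines the column up to scale, so two independent columns have different positions. It follows that all four $\tau_a$ are equal. Then $\rho=1-4\rho^3$, whose only real solution is $\rho=1/2$. Every column is now a multiple of $(1,1,1,1)^T$, a contradiction. ∎

### 4.2 Proof of the Lower Bound in Theorem 1

The idea is as follows. If a $\pm1$ matrix $S$ is very nearly singular, then $S^{-T}$ is close to a matrix of rank one, and $S\circ S=J$ has rank one exactly. After its rows and columns are scaled, $S$ therefore almost solves (2). We correct it to an exact root, and then count the matrices $S$ for which this works.

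Write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. For an $n\times n$ matrix

$$X=\begin{pmatrix}R&b\\a^T&d\end{pmatrix}$$

with $R$ nonsingular of order $n-1$, define

$$\sigma=d-a^TR^{-1}b,\qquad p=\begin{pmatrix}-R^{-T}a\\1\end{pmatrix},\qquad q=\begin{pmatrix}-R^{-1}b\\1\end{pmatrix},\qquad Y=\begin{pmatrix}R^{-T}&0\\0&0\end{pmatrix}.$$

Then $Xq=X^Tp=\sigma e_n$, and the derivative of $\sigma$ in the direction $\Delta$ is $p^T\Delta q$. If $\sigma\neq0$, then

$$X^{-T}=Y+\sigma^{-1}pq^T. \tag{6}$$

A superscript $0$ denotes values at $X=S$.

**Lemma 2** *Let $n$ be sufficiently large and $L=n^9$. Suppose that a $\pm1$ matrix $S$ satisfies*

$$\|(R^0)^{-1}\|_{\rm op}\le L,\qquad L^{-1}\le|p^0_i|,|q^0_j|\le L\ \text{ for all } i,j,\qquad 0<|\sigma^0|\le L^{-41}.$$

*Then there is a regular root $C=D_1XD_2$, where $\|X-S\|\le L^{-29}$, the matrices $D_1,D_2$ are nonsingular and diagonal, and $\frac12\le|(D_2)_{jj}^3/q_j^0|\le2$ for all $j$.*

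*Proof.* Put

$$G_{ij}=\frac{Y_{ij}}{p_iq_j},\qquad \Phi(X)=X\circ X-J-\sigma G.$$

*Step 1: Bounds.* On the complex ball $\|X-S\|\le L^{-6}$ we have

$$\|R^{-1}\|_{\rm op}\le2L,\qquad \|R^{-1}-(R^0)^{-1}\|_{\rm op}\le2L^{-4}.$$

Hence $\|p-p^0\|$ and $\|q-q^0\|$ are at most $2L^{-5}+2L^{-4}\sqrt n\le L^{-3}$. So each coordinate of $p$ and $q$ keeps its modulus within a factor $2$. Thus $G$ and $\Phi$ are holomorphic on the ball, with

$$\|G\|\le 8L^3\sqrt n\le L^4,\qquad|\sigma|\le4nL\le L^2,\qquad\|\Phi\|\le L^7.$$

On the ball of half the radius, Cauchy's estimates give $\|G'\|_{\rm op}\le2L^{10}$ and $\|\Phi''\|_{\rm op}\le16L^{19}\le L^{20}$.

*Step 2: The linear part.* We have $\Phi'(S)=\mathcal L-\sigma^0G'(S)$, where

$$\mathcal L\Delta=2S\circ\Delta-\big((p^0)^T\Delta q^0\big)G^0.$$

The key identity is

$$(p^0)^T(S\circ G^0)q^0=\sum_{i,j}S_{ij}Y^0_{ij}=n-1.$$

It shows that $\mathcal L\Delta=H$ has the unique solution

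$$\Delta=\tfrac12S\circ(H+\tau G^0),\qquad \tau=\frac{(p^0)^T(S\circ H)q^0}{3-n}.$$

Since $|\tau|\le2L^2\|H\|$, we obtain $\|\mathcal L^{-1}\|_{\rm op}\le L^7$.

*Step 3: A zero of $\Phi$.* On the real ball $\|X-S\|\le L^{-29}$,

$$\|I-\mathcal L^{-1}\Phi'(X)\|_{\rm op}\le L^7(L^{-9}+2L^{-31})\le\tfrac12 .$$

Also $\Phi(S)=-\sigma^0G^0$, so $\|\mathcal L^{-1}\Phi(S)\|\le L^{-30}$. Hence $X\mapsto X-\mathcal L^{-1}\Phi(X)$ is a contraction of this ball into itself. Its fixed point $X$ has $\Phi(X)=0$, and $\Phi'(X)$ is invertible.

At this point $\sigma\ne0$. Otherwise $X\circ X=J$, which forces $X=S$, whereas $\sigma^0\neq0$. Since $G$ vanishes in its last row and column, $X$ agrees with $S$ there.

*Step 4: Scaling.* Let $D_p=\operatorname{diag}(p)$ and $D_q=\operatorname{diag}(q)$. By (6), the equation $\Phi(X)=0$ reads

$$D_p(X\circ X)D_q=\sigma X^{-T}.$$

Using real cube roots, set $D_1=\sigma^{-1/3}D_p^{1/3}$ and $D_2=D_q^{1/3}$. Then $C=D_1XD_2$ satisfies (2).

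*Step 5: Regularity.* Suppose that $C(t)=C+t\Delta$ satisfies (2) up to $O(t^2)$. Write $C(t)=D_1(t)X(t)D_2(t)$, with smooth factors that agree with those above at $t=0$, and with the last row and column of $X(t)$ fixed. Then

$$X(t)^{-T}=D_1(t)^3\,\big(X(t)\circ X(t)\big)\,D_2(t)^3+O(t^2).$$

Comparing the last row and column with (6) gives

$$(D_1(t))_{ii}^3(D_2(t))_{jj}^3=p_iq_j/\sigma+O(t^2),$$

where $p,q,\sigma$ are evaluated at $X(t)$. Hence $\Phi(X(t))=O(t^2)$, so $X'(0)=0$.

It follows that $\Delta_{ij}=(\alpha_i+\beta_j)c_{ij}$ for some numbers $\alpha_i,\beta_j$. In such a direction the derivative of $C\circ C-C^{-T}$ is $3\,C\circ\Delta$. Since $C$ has no zero entry, $\Delta=0$. ∎

We now use three known facts about matrices with independent uniform $\pm1$ entries. Here $c_0,K_0,\alpha,\gamma$ are positive absolute constants, and the dimension is large.

**(F1)** For an $m\times m$ matrix and $\delta\ge0$, the least singular value is at most $\delta m^{-1/2}$ with probability at most $K_0\delta+e^{-c_0m}$ [10].

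**(F2)** For an $(n-1)\times n$ matrix, with probability at least $1-2e^{-c_0n}$, every unit kernel vector $v$ satisfies

$$\operatorname{dist}(\theta v,\mathbf Z^n)\ge\min(\gamma\theta,\sqrt{\alpha n})\qquad(0<\theta<e^{c_0n}). \tag{7}$$

This is [11, Theorem 4.3], in the form quoted in [13, Theorem 5.5].

**(F3)** For an $(n-1)\times n$ matrix, with probability $1-o(1)$, the unit kernel vector satisfies

$$\max_jv_j^2\le K_0\log n/n. \tag{8}$$

This is [12, Theorem 1.4].

The next lemma is a standard Fourier estimate of the kind used in [10] and [13].

**Lemma 3** *Fix $k>0$ and put $\varepsilon=n^{-k}$. Let $v$ be a unit vector satisfying (7), and let $Z=\xi^Tv$ with $\xi$ uniform on $\{\pm1\}^n$. Then $\Pr(|Z|\le\varepsilon)=O(\varepsilon)$. If (8) also holds, then $\Pr(|Z|\le n\varepsilon)\ge\varepsilon/2$ for large $n$. Both estimates are uniform in $v$.*

*Proof.* With $\varphi(\theta)=\prod_j\cos(\theta v_j)$, we have

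$$E\,e^{-Z^2/(2\varepsilon^2)}=\frac{\varepsilon}{\sqrt{2\pi}}\int_{\mathbf R}\varphi(\theta)e^{-\varepsilon^2\theta^2/2}\,d\theta. \tag{9}$$

The inequality $|\cos\pi x|\le\exp(-\pi^2\operatorname{dist}(x,\mathbf Z)^2/2)$ and (7) give

$$|\varphi(\theta)|\le e^{-\gamma^2\theta^2/2}+e^{-\pi^2\alpha n/2}\qquad(|\theta|<e^{c_0n}).$$

The second term and the range $|\theta|\ge e^{c_0n}$ contribute $o(1)$ to the integral. So (9) is $O(\varepsilon)$, which proves the first claim.

Under (8), $\varphi(\theta)\to e^{-\theta^2/2}$ uniformly on bounded intervals. With the bound above, this shows that (9) equals $(1+o(1))\varepsilon$. The event $|Z|>n\varepsilon$ contributes at most $e^{-n^2/2}$ to the expectation. ∎

*Completion of the proof.* Call an $(n-1)\times n$ sign matrix *$k$-good* if all its square submatrices of order $n-1$ have least singular value at least $n^{-k}$. By (F1), this fails with probability $O(n^{3/2-k})$. If it holds, the unit kernel vector satisfies $n^{-k}\sqrt{1-v_j^2}\le\sqrt n\,|v_j|$. Hence $|v_j|\ge n^{-k-1}$ for all $j$, when $n$ is large.

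Let $S$ be uniformly random, and put $\varepsilon=n^{-375}$. With probability $1-o(1)$, its first $n-1$ rows form a $2$-good matrix whose unit kernel vector $v$ satisfies (7) and (8). In that case

$$\|(R^0)^{-1}\|_{\rm op}\le n^2,\qquad q^0=v/v_n,\qquad n^{-3}\le|q_j^0|\le n^3.$$

Moreover $\sigma^0=\xi^Tv/v_n$, where $\xi^T$ is the last row of $S$. Let $\Omega$ be the event that these properties hold and $|\sigma^0|\le n^4\varepsilon$. Lemma 3 gives $\Pr(\Omega)\ge\varepsilon/3$.

To control $p^0$, let $S'$ be the transpose of the first $n-1$ columns of $S$, and let $\xi'$ be the last column. Note that $\xi'$ is independent of $S'$. On $\Omega$, the kernel of $S'$ is spanned by $v'=p^0/\|p^0\|$, and $|\xi'^Tv'|\le|\sigma^0|\le n^4\varepsilon$. Conditioning on $S'$ and using (F2) and Lemma 3, we get

$$\Pr(\Omega\text{ holds and }S'\text{ is not 8-good})\le2e^{-c_0n}+O(n^{-13/2})\,O(n^4\varepsilon)=o(\varepsilon).$$

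If $S'$ is $8$-good, then $n^{-9}\le|p_i^0|\le n^9$. By (F1), $S$ is singular with probability $o(\varepsilon)$. Finally, $n^4\varepsilon\le L^{-41}$. So at least $(\varepsilon/4)2^{n^2}$ sign matrices satisfy both the hypotheses of Lemma 2 and (8).

Each of them yields a regular root with no zero entry. The sign pattern of this root determines $S$ up to row and column signs, which leaves at most $2^{2n-1}$ possibilities. Hence there are at least $(\varepsilon/4)2^{(n-1)^2}$ distinct roots.

In each row of such a root, $c_{ij}^2$ is proportional to $|v_j|^{2/3}$ within an absolute factor. Since $\sum_l|v_l|^{2/3}\ge(\max_l|v_l|)^{-4/3}$, the ratio in (3) is $O(\max_lv_l^2)$. Thus (8) gives (3). ∎

### 4.3 Proof of the Upper Bound in Theorem 1

We use Kazarnovskii's theorem [14] for $GL_n(\mathbf C)$. Take a finite-dimensional rational representation, and let $\Lambda\subset\mathbf R^n$ be the convex hull of its weights. Then $n^2$ generic linear combinations of its matrix entries have

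$$\mathcal N=\frac{(n^2)!}{n!\,\prod_{k=0}^{n-1}k!^2}\int_\Lambda\prod_{i<j}(\lambda_i-\lambda_j)^2\,d\lambda$$

common zeros in the group.

The functions $c_{ij}^2-(C^{-1})_{ji}$ are combinations of matrix entries of $\operatorname{Sym}^2\mathbf C^n\oplus(\mathbf C^n)^*\oplus\mathbf C$. Regular roots survive a small generic perturbation of the coefficients, so there are at most $\mathcal N$ of them. For this representation,

$$\Lambda=\operatorname{conv}\{2e_i,-e_i\}=\Big\{\lambda:\sum_iV(\lambda_i)\le1\Big\},\qquad V(t)=\max(t/2,-t).$$

The integrand is homogeneous of degree $n^2-n$. Therefore

$$\mathcal N=\frac1{n!\,\prod_kk!^2}\int_{\mathbf R^n}\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_ie^{-V(\lambda_i)}\,d\lambda .$$

Now $e^{-V(t)}\le2w(t)$, where $w(t)=1/(e^{t/2}+e^{-t})$. Expanding the Vandermonde determinant in the monic orthogonal polynomials of $w$ gives

$$\mathcal N\le2^n\prod_{k=0}^{n-1}\frac{h_k}{k!^2},$$

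where the $h_k$ are their squared norms.

For $0<\phi<\pi$, the weight $e^{(2\phi-\pi)x}/(2\cosh\pi x)$ has the Meixner–Pollaczek polynomials with parameter $1/2$ as its orthogonal polynomials. The monic ones have squared norms $k!^2(2\sin\phi)^{-2k-1}$ [15, §9.7]. Taking $\phi=2\pi/3$ and $t=4\pi x/3$ turns this weight into $w(t)$, and gives $h_k=k!^2\kappa^{2k+1}$. Hence $\mathcal N\le2^n\kappa^{n^2}$. ∎

### 4.4 Proof of Theorem 2

A *triple* will mean a set of three distinct indices. De Caen's bound [16] implies the following: if every $7$-subset of an $\ell$-set, $\ell\ge7$, contains a member of a family of triples, then the family has at least

$$\frac{\ell-6}{\ell-2}\cdot\frac1{15}\binom\ell3=\frac{\ell(\ell-1)(\ell-6)}{90} \tag{10}$$

members.

*(a)* A sufficient set contains all pairwise moments, by Example 2. It also contains a triple from every $7$-set. Otherwise we could place $C_7$ on that $7$-set and the identity elsewhere, and all the required moments would vanish. Now apply (10).

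*(b)* Choose a maximal family of disjoint $7$-sets, none of which contains a triple of $\mathcal I$. Place $C_7$ on each and the identity on the remaining $\ell$ indices. This root makes all moments in $\mathcal I$ vanish. If $\ell\ge7$, maximality and (10) give $r\ge(\ell-6)^3/90$.

*(c)* Call a family of triples *omissible* if every root with $m_{ijk}=0$ for all triples outside the family is a permutation matrix. We use a recursive triple system that also appears in the work of Mubayi and Rödl [17].

**Lemma 4** *Partition the indices into nonempty sets $U$ and $W$, and let $\mathcal D$ be omissible for roots indexed by $W$. Then $\mathcal D$, together with all triples having two indices in $U$ and one in $W$, is omissible.*

*Proof.* Let $C$ be a root whose moments vanish on all other triples. We first show that the rows indexed by $W$ have disjoint supports.

Let $\mathcal W$ be their span. By (4), all products of two elements of $\mathcal W$ lie in $\operatorname{span}\{u_k^2:k\in W\}$, which has dimension $|W|$. Choose $g\in\mathcal W$ whose support $\Sigma$ is the union of all supports in $\mathcal W$. The space $g\mathcal W$ has dimension $|W|$, so it contains all these products. Hence $\mathcal W/g$ is a subalgebra of $\mathbf R^\Sigma$ containing $1$. Such an algebra is spanned by the indicators of a partition, so $\mathcal W$ has a basis $g_\alpha$ with disjoint supports.

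Write $u_k=\sum_\alpha b_{k\alpha}g_\alpha$, and let $\gamma_\alpha$ be the sum of the cubes of the entries of $g_\alpha$. The square matrix $(\gamma_\alpha^{1/3}b_{k\alpha})$ has the same moments as $C$ on indices in $W$. It is therefore a root, and it is a permutation matrix because $\mathcal D$ is omissible. So the $u_k$, $k\in W$, are multiples of distinct $g_\alpha$, as claimed.

Now suppose that $C$ is spurious. By Lemma 1, some column has at least four nonzero entries. At least three of them lie in rows $i,j,h\in U$. For each pair of these rows, the sum in (4) involves only indices in $W$. Evaluating at this column shows that it lies in the support of a unique $u_k$ with $k\in W$, and that $m_{ijk}$, $m_{ihk}$ and $m_{jhk}$ are nonzero.

On the whole support of $u_k$ we then have

$$u_iu_j=m_{ijk}u_k^2,\qquad u_iu_h=m_{ihk}u_k^2,\qquad u_ju_h=m_{jhk}u_k^2 .$$

So $u_i^2=\lambda u_k^2$ there, with $\lambda=m_{ijk}m_{ihk}/m_{jhk}\ne0$. Multiplying by $u_k$ and summing gives $m_{iik}=\lambda\neq0$, contrary to (2). ∎

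The empty family is omissible, by (4). Let $f(n)$ be the largest size of an omissible family, and let $d=\liminf f(n)/\binom n3$. Lemma 4 with $|W|=\lfloor\beta n\rfloor$ gives

$$d\ge3\beta(1-\beta)^2+\beta^3d.$$

Taking $\beta=(\sqrt3-1)/2$ yields $d\ge2\sqrt3-3$. Since $M(n)\le n(n-1)+\binom n3-f(n)$, part (c) follows. ∎

### 4.5 Proofs of Theorem 4 and Proposition 5

*Theorem 4.* The set of regular roots satisfying (3) is invariant under row permutations. For each such root, some row permutation makes all diagonal entries of $CA^{-1}$ nonzero, because $\det(CA^{-1})\ne0$. Scale the rows to obtain $P$ with unit diagonal. Then $\mathcal E(P)=0$. The permuted root can be recovered from $P$, so Theorem 1 gives the stated count.

Let $\mathcal J$ be the square Jacobian of the moments $m_{iik}$, $i\ne k$, with respect to the off-diagonal weights. Suppose that $\mathcal J\Delta=0$, where $\Delta$ has zero diagonal. Scale the rows of $(P+t\Delta)A$ so that $m_{iii}=1$. The resulting curve solves (2) up to $O(t^2)$, so regularity makes its derivative zero at $t=0$. Hence $\Delta=DP$ for a diagonal matrix $D$. Comparing diagonals gives $D=0$.

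Thus $\mathcal J$ is invertible, and the Hessian $2\mathcal J^T\mathcal J$ is positive definite. For a small step $\eta>0$, the linearized iteration $I-2\eta\mathcal J^T\mathcal J$ has all its eigenvalues in $(0,1)$. Persistence follows from the implicit function theorem. ∎

*Proposition 5.* Let $u_i$ be the rows of $C$, and put $w=\sum_iu_i$. The hypothesis says that $u_i(w-u_i)$ is orthogonal to every row, so it is zero. Hence every nonzero entry of column $l$ equals $w_l$, and $w_l\neq0$ because the column is nonzero. These entries sum to $w_l$, so there is exactly one of them. Since $C$ is nonsingular, it is a scaled permutation matrix. ∎
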